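\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf PAC Symbolic Abstractions: A Random Ordering Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symbolic abstraction of a black-box system can be built by sampling each cell of a finite partition and recording the cells that the successors visit. For deterministic measurable dynamics and independent samples, Devonport, Saoud and Arcak showed that an explicit number of samples gives this abstraction a one-step Probably Approximately Correct (PAC) guarantee. Their proof passes through empirical risk minimization and a learning theorem for finite concept classes. We give a self-contained proof that uses neither. We first list the cells in random order, and then estimate the probability of one event in two ways. The argument is about as long as the textbook union bound behind the learning theorem, but it tests a single set of cells and gives a stronger conclusion. Specifically, with $n_x$ cells and $M$ samples, a given set of successors misses more than $\mu$ of the probability with chance at most $\binom{n_x}{\lfloor n_x/2\rfloor}(1-\mu)^M$, and no smaller constant depending only on $n_x$ is valid. Finally, we evaluate the resulting sample size on an example.
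\end{abstract}

\section{Introduction}

Symbolic control replaces a continuous system by a finite one, on which controllers for logic specifications can be computed~\cite{tabuada}. The transitions of the finite system are usually derived from a model. When only a simulator is available, one can instead sample each cell and keep the transitions that are observed. Devonport, Saoud and Arcak~\cite{dsa} introduced the \emph{PAC approximate alternating simulation relation} to express what this procedure guarantees. Their main theorem~\cite[Theorem~2]{dsa} concerns deterministic measurable dynamics with $n_x$ cells and $n_u$ inputs. It states that the relation holds, with accuracy parameter $\mu$ and confidence parameter $\delta$, once the number $M$ of independent samples per cell and input satisfies
\begin{equation}
\label{eq:old}
M\ge \frac1\mu\left(n_x\log 2+\log\frac{n_xn_u}{\delta}\right).
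\end{equation}

The proof in~\cite{dsa} forms a concept class from the $2^{n_x}$ unions of cells, equips it with a loss function, identifies the computed successors as an empirical risk minimizer, and invokes a theorem of Blumer, Ehrenfeucht, Haussler and Warmuth~\cite{behw}. The purpose of these steps is to control all concepts at once, because the concept of interest depends on the data.

In this paper, we compare the data with one set of cells, chosen independently of them. The contribution has two parts. First, we prove the theorem under its original assumptions and with the sample size~\eqref{eq:old}, without a concept class, a risk function, a uniform bound or any cited result. Second, we show that the same few lines yield the best possible constant in the underlying tail bound, and a sample size below~\eqref{eq:old}.

The extent of the simplification depends on the point of comparison. Our proof is shorter than the one in~\cite{dsa}, even before the theorem cited there is proved. However, if the learning terminology is removed from~\cite{dsa} and the cited theorem is unrolled, what remains is a textbook union bound, which we display in Section~\ref{subsec:occam}. We do not improve on the length of that calculation. Relative to it, the gain is that one set replaces the family of all subsets, and that the exact constant comes with no further work. The union bound reaches this constant when Sperner's theorem~\cite{sperner} is added to it.

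Both ideas in the proof are borrowed. The random ordering is the device in Lubell's proof of Sperner's theorem~\cite{lubell}. For a fixed ordering, our estimate is the one-sided tolerance limit of Wilks~\cite{wilks}, familiar in randomized control from~\cite{tbd}. We have not seen the two combined for the present purpose.

Related results concern the \emph{missing mass}, that is, the total probability of the outcomes absent from a sample. Its expectation is bounded in~\cite{bk}, and its deviations in~\cite{ms,mo,mourtada}. Peper et al.~\cite{peper} certify sampled abstractions with the Good--Turing confidence bound of~\cite{ms}. Coppola, Peruffo and Mazo~\cite{cpm} sample whole trajectories and apply nonconvex scenario theory. These last two approaches produce certificates computed from the observed data, and they rest on more substantial probabilistic results than are needed here.

Section~\ref{sec:2} describes the construction and the existing argument. Section~\ref{sec:3} contains the new proof and shows that its constant is sharp. Section~\ref{sec:4} compares the sample sizes numerically.

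\textbf{Notations:} The cardinality of a finite set $A$ is written $|A|$, and $\log$ is the natural logarithm. The symbols $\PP$ and $\E$ stand for probability and expectation. We write
\[
W(k)=\max_{0\le j\le k}\binom{k}{j}=\binom{k}{\lfloor k/2\rfloor}.
\]
This quantity is nondecreasing in $k$ and is at most $2^k$.

\section{Sampled abstractions of dynamical systems}
\label{sec:2}

This section fixes the setting, which is that of~\cite{dsa}, and reviews the argument to be replaced.

\subsection{Preliminaries}

\begin{definition}
A transition system $S=(X,X^0,U,\Delta,Y,H)$ has states $X$, initial states $X^0\subseteq X$, inputs $U$, outputs $Y$ and an output map $H:X\to Y$. To each state $x$ and input $u$ it assigns a set $\Delta(x,u)\subseteq X$ of successors. The input $u$ is \emph{enabled} at $x$ if this set is nonempty.
\end{definition}

\medskip

In the concrete system, $X\subseteq\R^n$ carries the Euclidean distance $\mathbf d$, the output is the state itself, and every state has exactly one successor under each input. We therefore regard $\Delta$ as a function from $X\times U$ to $X$.

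\subsection{Symbolic abstraction}
\label{subsec:abstraction}

The abstraction $S_d=(X_d,X_d^0,U_d,\Delta_d,X,H_d)$ is obtained in two steps.

\subsubsection{Discretization}
The set $X_d$ is a partition of $X$ into $n_x$ nonempty half-closed boxes, called cells, and $Q(x)$ denotes the cell containing $x$. The output $H_d(q)$ is the centre of $q$. The partition has precision $\varepsilon$, meaning that each point is within distance $\varepsilon$ of the centre of its cell. The initial cells are those that meet $X^0$, and $U_d\subseteq U$ consists of $n_u\ge1$ inputs.

\subsubsection{Transition relation}
The successors are computed by Algorithm~\ref{alg}, which is the procedure of~\cite{dsa} with the sample size left as a parameter.

\begin{algorithm}[htbp]
\caption{Sampled transition relation~\cite{dsa}}
\label{alg}
\KwIn{A distribution $p_q$ on each cell $q$; a sample size $M\ge1$.}
\KwOut{The transition relation $\Delta_d$.}
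\ForEach{$(q,u)\in X_d\times U_d$}{
Draw $x^{(1)},\dots,x^{(M)}$ independently from $p_q$\;
Set $\Delta_d(q,u)=\{Q(\Delta(x^{(i)},u)):1\le i\le M\}$\;
}
\end{algorithm}

\subsection{The finite-class argument}
\label{subsec:occam}

The material in this subsection serves only for comparison. Let $\nu$ be a probability distribution on $X_d$, and let $D$ be the set of values taken by $M$ independent draws from $\nu$. In this setting, the proof of~\cite[Theorem~2.2]{behw} rules out each inaccurate set $J\subseteq X_d$ in turn:
\begin{equation}
\label{eq:occam}
\begin{split}
\PP\big(\nu(D)<1-\mu\big)&\le\sum_{J:\,\nu(J)<1-\mu}\PP(D\subseteq J)\\
&\le 2^{n_x}(1-\mu)^M .
\end{split}
\end{equation}
This is the source of the term $n_x\log2$ in~\eqref{eq:old}. The sum may be restricted to the maximal inaccurate sets. None of these contains another, so by Sperner's theorem there are at most $W(n_x)$ of them.

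We note that the result of~\cite{behw} is quoted in~\cite[Proposition~1]{dsa} in a form that is too strong. The quoted form says that, for a finite class $\mathcal C$ and $M\ge\mu^{-1}\log(|\mathcal C|/\delta)$, all empirical risks are within $\mu$ of the true risks with probability at least $1-\delta$. Take a single concept of probability $1/2$, with $\delta=1/e$ and $\mu=1/M$. The number of heads in $M$ fair tosses would then be within $1$ of $M/2$ with probability at least $1-1/e$, whereas this probability tends to zero. The main theorem of~\cite{dsa} is unaffected, since it requires only the case of zero empirical risk, which~\eqref{eq:occam} covers.

\section{Main result}
\label{sec:3}

\subsection{Problem formulation and standing assumptions}

Our aim is to relate $S_d$ to $S$ without knowledge of $\Delta$. As in~\cite{dsa}, the only regularity assumption is that $\Delta(\cdot,u)$ is Borel measurable for each $u$. The distributions $p_q$ are fixed before sampling. They are taken to be positive throughout their cells in~\cite{dsa}; here they may be arbitrary Borel probability measures on the cells.

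For $q\in X_d$ and $u\in U_d$, the cell reached from a random point of $q$ has the distribution
\begin{equation}
\label{eq:nu}
\nu_{q,u}(J)=p_q\big(\{x\in q: Q(\Delta(x,u))\in J\}\big),
\end{equation}
where $J\subseteq X_d$. Thus $\Delta_d(q,u)$ is the set of values taken by $M$ independent draws from $\nu_{q,u}$.

\subsection{PAC behavioural relationship}

Consider the relation $\mathcal R=\{(x,q):x\in q\}$. It is deterministic, in the sense that each state is related to only one cell. Every $u\in U_d$ is enabled at every state of both systems, so we may match each abstract input with the same concrete input. Moreover, a concrete successor $x'$ is related to some element of $\Delta_d(q,u)$ exactly when $Q(x')\in\Delta_d(q,u)$. For the successor of a fresh point drawn from $p_q$, this has probability $\nu_{q,u}(\Delta_d(q,u))$. With these choices, the requirements of~\cite[Definition~4]{dsa} read as follows.

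\begin{definition}
\label{def:pac}
Let $\delta,\mu\in(0,1)$. The relation $\mathcal R$ is an $(\varepsilon,\delta,\mu)$-PAC approximate alternating simulation relation from $S_d$ to $S$ if:
\begin{itemize}
\item[(i)] every $q\in X_d^0$ contains a point of $X^0$;
\item[(ii)] $\mathbf d(H(x),H_d(q))\le\varepsilon$ whenever $x\in q$;
\item[(iii)] for all $q\in X_d$ and $u\in U_d$,
\[
\PP\Big(\nu_{q,u}\big(\Delta_d(q,u)\big)\ge1-\mu\Big)\ge1-\frac{\delta}{n_xn_u}.
\]
\end{itemize}
In this case we write $S_d\preccurlyeq^{PAC}_{(\varepsilon,\delta,\mu)}S$.
\end{definition}

\medskip

The two probabilities in (iii) have different roles.
\begin{itemize}
\item \textbf{Accuracy.} The inner one is the chance that the abstraction contains a freshly sampled transition.
\item \textbf{Confidence.} The outer one is taken over the data. Adding the failure probabilities shows that all $n_xn_u$ pairs are accurate together with probability at least $1-\delta$.
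\end{itemize}

\subsection{PAC symbolic abstraction}

The last assertion of the following theorem is~\cite[Theorem~2]{dsa}.

\begin{theorem}
\label{thm:main}
Under the standing assumptions, let $S_d$ be constructed as in Section~\ref{subsec:abstraction}, with precision $\varepsilon$ and sample size $M$, and let $\delta,\mu\in(0,1)$. For all $q\in X_d$ and $u\in U_d$,
\begin{equation}
\label{eq:tail}
\PP\Big(\nu_{q,u}\big(\Delta_d(q,u)\big)<1-\mu\Big)\le W(n_x)(1-\mu)^M .
\end{equation}
Hence $S_d\preccurlyeq^{PAC}_{(\varepsilon,\delta,\mu)}S$ whenever
\begin{equation}
\label{eq:new}
M\ge\frac{\log W(n_x)+\log(n_xn_u/\delta)}{-\log(1-\mu)} .
\end{equation}
In particular, the relation holds whenever $M$ satisfies~\eqref{eq:old}.
\end{theorem}

\medskip

\begin{proof}
Write $\nu=\nu_{q,u}$ and $D=\Delta_d(q,u)$. Independently of the data, list the cells in a uniformly random order. Let $T$ be the longest initial segment of the list, possibly empty, with $\nu(T)<1-\mu$. We estimate $\PP(D\subseteq T)$ in two ways.

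Given the list, the $M$ draws fall in $T$ independently, each with probability $\nu(T)$. Therefore
\begin{equation}
\label{eq:upper}
\PP(D\subseteq T)=\E\big[\nu(T)^M\big]\le(1-\mu)^M .
\end{equation}

Given the data, the first $|D|$ cells of the list form the set $D$ with probability $1/\binom{n_x}{|D|}\ge1/W(n_x)$. If they do, and if $\nu(D)<1-\mu$, then $D\subseteq T$ by the choice of $T$. Therefore
\begin{equation}
\label{eq:lower}
\PP(D\subseteq T)\ge\frac{\PP\big(\nu(D)<1-\mu\big)}{W(n_x)} .
\end{equation}

Comparing \eqref{eq:upper} and \eqref{eq:lower} gives~\eqref{eq:tail}. Under~\eqref{eq:new}, the right side of~\eqref{eq:tail} is at most $\delta/(n_xn_u)$, which is condition (iii) of Definition~\ref{def:pac}. Conditions (i) and (ii) hold by the choice of the initial cells and of the partition. Finally, \eqref{eq:old} implies~\eqref{eq:new} because $W(n_x)\le2^{n_x}$ and $-\log(1-\mu)\ge\mu$.
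\end{proof}

\medskip

The list and the set $T$ occur only in the analysis, so the algorithm is unchanged. Note also that only cells of positive probability need to be listed, since almost surely no other cell is drawn. Consequently, if each image $\Delta(q,u)$ is known to meet at most $k$ cells, then $W(k)$ may replace $W(n_x)$ in \eqref{eq:tail} and~\eqref{eq:new}, even if it is not known which cells these are. The same restriction can be made in~\eqref{eq:occam}.

For controller refinement, the theorem has the following meaning. Fix data for which all pairs are accurate, an abstract policy, and a starting point in one of its initial cells. Suppose that before each step the concrete state is redrawn from the distribution $p_q$ of its current cell. Given the past, each step then follows a transition of $S_d$ with probability at least $1-\mu$. With probability at least $(1-\mu)^m$, the cells visited in $m$ steps thus form a controlled trajectory of $S_d$, and by (ii) the two output sequences are within $\varepsilon$ of each other. This is how we read the product measure in the refinement result~\cite[Theorem~1]{dsa}. We make no such claim without redrawing, since the states along a trajectory need not follow the sampling distributions; see~\cite[Section~3.3]{cpm}.

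\subsection{Sharpness of the constant}

The next result is not needed for Theorem~\ref{thm:main}. It shows that the binomial coefficient belongs to the problem and is not a loss caused by the random ordering.

\begin{proposition}
\label{prop:sharp}
Fix $n_x\ge2$. Suppose that~\eqref{eq:tail} holds with a constant $C$ in place of $W(n_x)$, for all systems and partitions with $n_x$ cells, all sampling distributions, all $\mu\in(0,1)$ and all $M\ge1$. Then $C\ge W(n_x)$.
\end{proposition}

\medskip

\begin{proof}
Partition $X=(0,n_x]$ into the cells $(j-1,j]$, sample each cell uniformly, and set $\Delta(x,u)=n_x(x-j+1)$ for $x\in(j-1,j]$. Every $\nu_{q,u}$ is then uniform on $X_d$. Let $k=\lfloor n_x/2\rfloor$. A set $J$ of $k$ cells equals $\Delta_d(q,u)$ when all draws fall in $J$ and no cell of $J$ is missed, so
\[
\PP\big(\Delta_d(q,u)=J\big)\ge\Big(\frac{k}{n_x}\Big)^M-k\Big(\frac{k-1}{n_x}\Big)^M .
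\]
These $W(n_x)$ events are disjoint. If $1-\mu>k/n_x$, each is contained in the event in~\eqref{eq:tail}. Letting $1-\mu$ decrease to $k/n_x$, we obtain
\[
C\ge W(n_x)\big(1-k(1-1/k)^M\big).
\]
The claim follows as $M\to\infty$.
\end{proof}

\medskip

Proposition~\ref{prop:sharp} concerns constants that are valid for all $\mu$ and $M$. It does not assert that~\eqref{eq:new} is the least sufficient sample size for each choice of $\mu$ and $\delta$.

\section{Numerical example}
\label{sec:4}

We evaluate the bounds at the parameters of the marine vessel example in~\cite{dsa}, namely $n_x=3375$, $n_u=64$, $\mu=0.1$ and $\delta=10^{-6}$. No simulation is involved. For these values,
\begin{align*}
n_x\log2&\approx2339.372,\\
\log W(n_x)&\approx2335.084,\\
\log(n_xn_u/\delta)&\approx26.099 .
\end{align*}
Condition~\eqref{eq:old} asks for $23655$ samples per cell and input, while~\eqref{eq:new} asks for $22411$. Most of this modest saving comes from keeping $-\log(1-\mu)$ in place of $\mu$: using~\eqref{eq:occam} directly gives $22452$. Prior information has a much larger effect. For a system with the same parameters in which each image is known to meet at most $27$ cells, $408$ samples suffice.

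\section{Conclusion}

For deterministic measurable dynamics sampled independently within each cell, the one-step PAC guarantee of~\cite{dsa} follows from two estimates of one probability: that all observed successors lie in a certain initial segment of a randomly ordered list of cells. The proof uses no result from learning theory, and it gives the best constant depending only on $n_x$ in front of $(1-\mu)^M$.

Two questions are not addressed here. One is to determine the exact worst-case sample size for fixed $n_x$, $n_u$, $\mu$ and $\delta$. The other is whether an equally short argument applies to abstractions whose sampling distributions are adapted to the closed loop.

\end{document}
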